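# A sharp O(1/k⁴) asymptotic rate for Nesterov's method on the convexified trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xia solve the two-sided trust region subproblem by applying Nesterov's method to a convex reformulation, with error $O(1/k^2)$ after $k$ iterations. We ask how fast the method converges on a fixed instance when the reformulation uses the exact smallest eigenvalue. With the standard momentum parameters and no restart, the error is always $O(1/k^4)$, with a constant depending on the instance. Outside a degenerate "ill" case it is $O(1/k^6)$, and it is geometric there if the smallest eigenvalue is nonzero. In the ill case, with momentum $(k-1)/(k+2)$, the error is geometric, or asymptotic to a multiple of $1/k^8$, or equal to $1/k^4$ times an asymptotically periodic function of $\log k$. All three behaviours occur, and the exponent 4 is sharp on every ill instance.

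**Keywords** Trust region subproblem · Hidden convexity · Accelerated gradient method · Convergence rate

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, $b\in\mathbb R^n$ and $0\le\alpha\le1$. The two-sided trust region subproblem [16] is

$$\text{(TTRS)}\quad\min\ f(x)=\tfrac12x^TAx+b^Tx\quad\text{s.t.}\ \ \alpha\le x^Tx\le1 .$$

The classical subproblem is the case $\alpha=0$. Let $\lambda_1$ be the smallest eigenvalue of $A$ and put $D=A-\lambda_1I$. Extending [7], Wang and Xia [18] showed that (TTRS) has the same optimal value as

$$\text{(C)}\quad\min\ g(x,t)=\tfrac12x^TDx+b^Tx+\tfrac12\lambda_1t\quad\text{over}\ \ X=\{(x,t):x^Tx\le t,\ \alpha\le t\le1\}.$$

They estimate $\lambda_1$ by the Lanczos method and then apply Nesterov's method [13], which gives a linear-time approximation scheme. Related schemes appear in [9,10]. The underlying rate $O(1/k^2)$ cannot be improved uniformly over instances of unbounded dimension [6].

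We ask for the true rate on a fixed instance of (C), with $\lambda_1$ exact. It turns out to be $O(1/k^4)$. On the slowest instances, $k^4$ times the error need not converge. It follows a periodic solution of the Duffing equation $y''=y-y^3$ in the time variable $\log k$.

The closest result for the trust region subproblem is due to Jiang and Li [11]. They identified an *ill case*, in which the objective grows only quartically near the solution. They proved that projected gradient descent converges locally at rate $O(1/k^2)$ in that case and linearly otherwise. Quartic growth gives $O(1/k^4)$ for suitably restarted accelerated methods [15], but the method in [18] is not restarted.

Without restarts, known rates depend on the constant $a$ in the momentum $1-a/k+\cdots$. The standard value is $a=3$ [17]. For constrained problems, the bound $O(k^{-2a/3})$ under quadratic growth [4] gains nothing at $a=3$, and the bound under quartic growth in [2] needs a larger $a$. Linear convergence is known for strongly convex objectives [12], but $D$ is singular.

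For smooth unconstrained functions with growth exponent $\gamma>2$, the rate $O(k^{-2\gamma/(\gamma-2)})$ holds for $a\ge(\gamma+2)/(\gamma-2)$ under the flatness condition $\nabla F(x)^T(x-x^*)\ge\gamma(F(x)-F^*)$ [1,3]. The pair $\gamma=4$, $a=3$ lies exactly on this threshold. However, (C) is constrained and does not satisfy that condition. We replace it by an inequality that weights the coordinates differently, and use a Lyapunov function of the kind found in [3,14]. The logarithmic time scale goes back to Fowler [8].

Section 2 divides the instances into three cases. Section 3 proves the upper bounds. Section 4 determines the asymptotics in the ill case, and Sect. 5 concludes.

## 2 Hidden convexity and three cases

Write $u=(x,t)$ and $\|x\|_M^2=x^TMx$. Let $g^*$ and $X^*$ be the optimal value and the solution set of (C). Let $D^+$ be the pseudoinverse of $D$, and let $\Pi$ be the orthogonal projection onto $\ker D$.

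Any $(x,t)\in X$ can be rounded as in [18]. Choose $0\ne v\in\ker D$ with $b^Tv\le0$, and move $x$ in direction $v$ until its squared norm is $t$. The resulting point $\tilde x$ is feasible for (TTRS), and $f(\tilde x)\le g(x,t)$, with equality if $\Pi b=0$. So all our rates also hold for the rounded iterates.

Put $z^*=-D^+b$. Put $\tau=1$ if $\lambda_1\le0$, and $\tau=\alpha$ if $\lambda_1>0$. We call the instance

- *hard* if $\Pi b=0$ and $\|z^*\|^2<\tau$;
- *ill* if $\Pi b=0$ and $\|z^*\|^2=\tau>0$;
- *regular* otherwise.

In the hard and ill cases,

$$g(x,t)-g^*=\tfrac12\|x-z^*\|_D^2+\tfrac12\lambda_1(t-\tau),\tag{1}$$

and both terms are nonnegative on $X$. In the ill case the only minimizer is therefore $u^*=(z^*,\tau)$.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line.

**Lemma 1** *In the regular and hard cases,*

$$\operatorname{dist}(u,X^*)^2\le C\,(g(u)-g^*)\qquad(u\in X).\tag{2}$$

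*In the regular case the minimizer is unique.*

*Proof* Put $e=g(u)-g^*$. In the regular case, take a minimizer $(x^*,t^*)$ and a multiplier $m^*\ge0$ for the constraint $\frac12(x^Tx-t)\le0$. If $m^*=0$, then $Dx^*=-b$ and $\|z^*\|^2\le t^*\le\tau$. Regularity then forces $\tau=0$, so $b=0$ and $\lambda_1>0$, and $m^*=\lambda_1$ is also a multiplier. Thus we may take $m^*>0$. The KKT conditions give

$$e\ge\tfrac12\|x-x^*\|^2_{D+m^*I}+\tfrac12m^*(t-x^Tx).$$

Since $t^*=\|x^*\|^2$, both claims follow.

In the hard case, let $t'=\tau$ if $\lambda_1\ne0$, and $t'=t$ otherwise. By (1), the point $(\Pi x+z^*,t')$ is within $C\sqrt e$ of $u$, so it violates the quadratic constraint by at most $C\sqrt e$. The point $(z^*,\tau)$ satisfies this constraint strictly. Moving a fraction $O(\sqrt e)$ of the way towards it gives a point of $X^*$. $\square$

## 3 Nesterov's accelerated gradient method and its rate

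Fix $\rho>0$ with $\|A\|\le\rho$, and let $P_X$ be the projection onto $X$. The method of [18], applied to (C), is the following.

**Algorithm 1** *Choose $u_0=u_{-1}\in X$. For $k\ge0$, set*

$$\hat u_k=u_k+\beta_k(u_k-u_{k-1}),\qquad u_{k+1}=P_X\Big(\hat u_k-\frac1{2\rho}\nabla g(\hat u_k)\Big).$$

We assume throughout that

$$0\le\beta_k\le1,\qquad\beta_k=1-3/k+O(k^{-3/2}).\tag{3}$$

This covers the parameters of [5,13]. It also covers the choice $\theta_k=2/(k+2)$ in the notation of [18], which gives

$$\beta_0=0,\qquad\beta_k=\frac{k-1}{k+2}\quad(k\ge1).\tag{4}$$

The error is $e_k=g(u_k)-g^*$. We call it *geometric* if $e_k=O(\vartheta^k)$ for some $\vartheta<1$.

Scaling $A,b,\rho$ by a common factor does not change the iterates. In the proofs we therefore take $2\rho=1$, so that $0\preceq D\preceq I$. Put $Q=\operatorname{diag}(I-D,1)$. Write $\Delta u_k=u_k-u_{k-1}$, and likewise for other sequences. Define

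$$\xi_{k+1}=Q(\beta_k\Delta u_k-\Delta u_{k+1}).\tag{5}$$

The KKT conditions of the projection say that, for $k\ge1$,

$$\xi_k=\big(Dx_k+b+m_kx_k,\ \tfrac12(\lambda_1-m_k)+\nu_k\big).\tag{6}$$

Here $m_k\ge0$, $m_k(t_k-\|x_k\|^2)=0$, and $\nu_k$ lies in the normal cone of $[\alpha,1]$ at $t_k$. Set

$$K_k=\tfrac12\|\Delta u_k\|_Q^2,\qquad W_k=e_k+K_k,\qquad R_k=\tfrac12\|\xi_k\|^2+\tfrac12\|\Delta x_k\|^2_{D+m_kI}.$$

**Lemma 2** *For $u=(x,t)\in X$,*

$$g(u)\ge g(u_k)+\xi_k^T(u-u_k)+\tfrac12\|x-x_k\|^2_{D+m_kI}\qquad(k\ge1).\tag{7}$$

*Moreover,*

$$e_{k+1}+K_{k+1}+R_{k+1}\le e_k+\beta_k^2K_k\qquad(k\ge0).\tag{8}$$

*Hence $W_k$ is nonincreasing, $\xi_k\to0$ and $e_k\to0$.*

*Proof* Feasibility and complementarity give $\nu_k(t-t_k)\le0$ and

$$m_k\big(x_k^T(x-x_k)-\tfrac12(t-t_k)\big)\le-\tfrac12m_k\|x-x_k\|^2 .$$

Expanding $g$ at $u_k$ now gives (7). Apply (7) at index $k+1$ with $u=u_k$. By (5) and $Q^2\preceq Q$,

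$$-\xi_{k+1}^T\Delta u_{k+1}=K_{k+1}-\beta_k^2K_k+\tfrac12\|\beta_k\Delta u_k-\Delta u_{k+1}\|_Q^2\ge K_{k+1}-\beta_k^2K_k+\tfrac12\|\xi_{k+1}\|^2 .$$

This proves (8), so $\sum R_k<\infty$. Finally, (7) gives $e_k\le\|\xi_k\|\operatorname{dist}(u_k,X^*)\to0$. $\square$

Suppose $\Pi b=0$. Then $(1+m_{k+1})\Pi x_{k+1}=\Pi\hat x_k$, so all the vectors $\Pi x_k$ are multiples of one unit vector $v\in\ker D$. Write

$$x_k=s_kv+z_k,\qquad z_k\in\operatorname{range}D,\qquad w_k=z_k-z^*,\qquad s_0=\|\Pi x_0\|.$$

Then

$$\Delta s_{k+1}=\beta_k\Delta s_k-m_{k+1}s_{k+1}.\tag{9}$$

We have $t_k\to\tau>0$ in the ill case, and also in the hard case when $\lambda_1\ne0$ or $\alpha=1$. In these cases (6) gives $m_kx_k\to0$, while $\|x_k\|^2=t_k$ whenever $m_k>0$. Hence $m_k\to0$ and $\nu_k\to-\lambda_1/2$. In particular,

$$t_k=\tau\ \text{ for all large }k,\quad\text{if }\lambda_1\ne0\text{ or }\alpha=1.\tag{10}$$

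**Theorem 1** *Assume (3). In the regular case, $e_k$ is geometric. In the hard case, $e_k=O(k^{-6})$, and $e_k$ is geometric if $\lambda_1\ne0$ or $\alpha=1$.*

*Proof* By (2) and (7), $R_k\ge\kappa e_k$. In the regular case, uniqueness and (2) give $W_{k+1}\le C(e_k+e_{k+1})$. Two steps of (8) then yield $(1+\kappa)W_{k+1}\le W_{k-1}$.

In the hard case, (8) shows that $V_k=(1+\kappa)e_k+K_k$ satisfies $V_{k+1}\le\beta_k^2V_k$ for large $k$. By (3), $V_k=O(k^{-6})$.

Now let $\lambda_1\ne0$ or $\alpha=1$, and let $k$ be large, so that (10) applies. We have

$$(1+m_{k+1})z_{k+1}=z^*+(I-D)(w_k+\beta_k\Delta z_k).\tag{11}$$

Suppose $z^*=0$. Along an eigenvector of $D$ with eigenvalue $d\in(0,1]$, (11) is a linear recurrence with convergent coefficients. The limiting characteristic polynomial $\lambda^2-2(1-d)\lambda+(1-d)$ has roots of modulus $\sqrt{1-d}<1$. So $e_k$ is geometric.

Suppose $z^*\ne0$. Put $N_k=e_k+\frac12\|\Delta z_k\|_{I-D}^2$ and $S_k=\frac12(\Delta s_k)^2$. Since $R_k\ge\kappa N_k$,

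$$(1+\kappa)N_{k+1}+S_{k+1}\le N_k+\beta_k^2S_k.\tag{12}$$

If $m_{k+1}=0$, then $S_{k+1}=\beta_k^2S_k$, and so $(1+\kappa)N_{k+1}\le N_k$.

Put $r=(\tau-\|z^*\|^2)^{1/2}$. As $\Delta s_k=O(k^{-3})$, the sequence $s_k$ has a limit in $[-r,r]$. If the limit is interior, then $m_k=0$ eventually, and we are done. Otherwise, replacing $v$ by $-v$ if necessary, $s_k\to r$. By (9), once $\Delta s_k\le0$ at a large index, it stays so. Hence $s_k$ is eventually monotone.

(a) *$s_k$ decreases to $r$.* Feasibility gives $0\le s_k^2-r^2\le2\|w_k\|$. Thus $|\Delta s_k|\le C(\|w_k\|+\|w_{k-1}\|)\le C\sqrt{R_k}$. So $W_k\le CR_k$, and (8) gives geometric decay.

(b) *$s_k$ increases to $r$.* The last term of (11) has norm at most $C\sqrt{N_k}$. If $m_{k+1}>0$, then $\|z_{k+1}\|^2=\tau-s_{k+1}^2\ge\|z^*\|^2$. Hence, for all large $k$,

$$m_{k+1}+\|w_{k+1}\|\le C\sqrt{N_k},\qquad N_{k+1}\le CN_k .$$

If $m_{k+1}>0$, we also have $\Delta s_{k+2}\le r-s_{k+1}\le C\|w_{k+1}\|$. Two applications of (9) then give $S_k\le C_1N_k$ for a fixed $C_1$.

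Put $L_k=(1+\kappa)N_k+\min\{S_k,C_1N_k\}$. Whether or not $m_{k+1}$ vanishes, (12) gives $L_{k+1}\le L_k-\kappa N_k$. Since $L_k\le CN_k$, the decay is geometric. $\square$

We turn to the ill case. Put

$$\omega=z^{*T}D^+z^*>0,\qquad c=\frac1{2\omega}.$$

Let $z(m)=-(D+mI)^{-1}b$, with the inverse taken on $\operatorname{range}D$. The function $\psi(m)=\tau-\|z(m)\|^2$ satisfies $\psi(0)=0$ and $\psi'(0)=1/c$. Let $\mu$ be its smooth local inverse. For small $\sigma\ge0$, the point $z(\mu(\sigma))$ minimizes $\frac12\|z-z^*\|_D^2$ subject to $\|z\|^2\le\tau-\sigma$. Call the minimum $\Phi(\sigma)$. Then

$$\mu(\sigma)=c\sigma+O(\sigma^2),\qquad\Phi'=\mu/2,\qquad\Phi(\sigma)=\tfrac c4\sigma^2+O(\sigma^3).$$

Let $p_k=(z_k,t_k)$, and let $\eta_k$ be $\xi_k$ with its $v$-component $m_ks_k$ removed. Define

$$Y_k=\big(s_kv+2w_k,\ 2(t_k-\tau)\big).$$

**Lemma 3** *In the ill case there are $k_0$ and $C$, independent of $u_0$, such that for $k\ge k_0-1$,*

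$$e_k=\tfrac12\|w_k\|_D^2,\qquad\|u_k-u^*\|\le Ce_k^{1/4},\qquad|t_k-\tau|\le C\|\eta_k\|,\tag{13}$$

$$|m_k-\mu(s_k^2)|\le C\|\eta_k\|,\qquad0\le e_k-\Phi(s_k^2)\le C\|\eta_k\|^2,\tag{14}$$

$$\xi_k^TY_k\ge4e_k.\tag{15}$$

*Proof* The minimizer is unique, so $u_k\to u^*$ and $W_k$ decreases to zero. Each $W_k$ is continuous in $u_0$. By Dini's theorem, $W_k\to0$ uniformly on $X$. So the limits $u_k\to u^*$, $\xi_k\to0$, $m_k\to0$ and statement (10) are uniform too.

For large $k$ we thus have $\lambda_1(t_k-\tau)=0$ and $t_k\le\tau$. Feasibility gives

$$s_k^2+(\tau-t_k)\le\|z^*\|^2-\|z_k\|^2\le2\|w_k\|.$$

This proves the first two parts of (13). If $t_k<\tau$, then $\lambda_1=0$ and $\nu_k\le0$. So (6) gives first $m_k\le2\|\eta_k\|$ and then $\|w_k\|\le C\|\eta_k\|$. This proves the third part.

By (6), $z_k=z(m_k)+O(\|\eta_k\|)$. Hence

$$s_k^2\le t_k-\|z_k\|^2=\psi(m_k)+O(\|\eta_k\|),$$

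with equality if $m_k>0$. Since $\psi(0)=0$, we get $\psi(m_k)=s_k^2+O(\|\eta_k\|)$ whether or not $m_k$ vanishes. This proves the first part of (14). In the second part, the lower bound holds by the definition of $\Phi$. The upper bound follows from (7) with $u=(s_kv+z(\mu(s_k^2)),\tau)$.

Finally, $\|z_k\|^2-\tau=2z_k^Tw_k-\|w_k\|^2$. With complementarity this gives

$$\xi_k^TY_k=2\|w_k\|_D^2+m_k\|w_k\|^2+2\nu_k(t_k-\tau)\ge4e_k.\qquad\square$$

Inequality (15) is our substitute for the flatness condition.

**Theorem 2** *Assume (3). On every instance of (C), Algorithm 1 satisfies $e_k=O(k^{-4})$. In the ill case, $W_k\le Ck^{-4}$ with $C$ independent of $u_0$.*

*Proof* By Theorem 1, only the ill case remains. Put $J_k=\Delta u_k^TQY_k$. We have $Y_{k+1}-Y_k=\Delta u_{k+1}+\Delta p_{k+1}$, and (13) gives $\|\Delta p_k\|^2\le C(R_{k-1}+R_k)$. By (5) and (15), for $k\ge k_0$,

$$J_{k+1}\le\beta_kJ_k+\beta_k^2K_k+K_{k+1}-4e_{k+1}+C(R_{k-1}+R_k+R_{k+1}).\tag{16}$$

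Define

$$B_k=(k-1)k(k+1),\qquad\Gamma_k=(k+1)B_{k+1},\qquad\mathcal P_k=\Gamma_ke_k+B_k\big((k-1)K_k+J_k\big).$$

With $\bar\beta_k=(k-1)/(k+2)$, these weights satisfy

$$B_{k+1}\bar\beta_k=B_k,\qquad(\Gamma_k+B_{k+1})\bar\beta_k^2=(k-1)B_k,\qquad\Gamma_{k+1}=\Gamma_k+4B_{k+1}+6(k+1)(k+2).$$

Add $\Gamma_k$ times (8) to $B_{k+1}$ times (16), and use (14). The result is

$$\mathcal P_{k+1}+\Gamma_kR_{k+1}\le\mathcal P_k+6(k+1)(k+2)\Phi(s_{k+1}^2)+Ck^3(R_{k-1}+R_k+R_{k+1})+\delta_k,$$

where $\delta_k=C|\beta_k-\bar\beta_k|(k^4K_k+k^3|J_k|)$. Since $\Gamma_{j-1}=j^4-j^2$, we may enlarge $k_0$ so that summation gives

$$\mathcal P_k+\frac9{10}\sum_{j=k_0+1}^kj^4R_j\le\mathcal P_{k_0}+C(R_{k_0-1}+R_{k_0})+6\sum_{j=k_0+1}^kj(j+1)\Phi(s_j^2)+\sum_{j=k_0}^{k-1}\delta_j.\tag{17}$$

By (13), $k^3|J_k|\le C(k^4W_k)^{3/4}$, and therefore $\mathcal P_k\ge\frac14k^4W_k-C$. Also $\Phi(s_j^2)\le e_j\le W_{j-1}$. So (17) and (3) imply

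$$k^4W_k\le C+C\sum_{j=k_0}^{k-1}j^{-3/2}(1+j^4W_j).$$

The discrete Gronwall inequality bounds $k^4W_k$. $\square$

## 4 Exact asymptotics in the ill case

In this section the instance is ill and $\beta_k$ is given by (4). We first show that $\eta_k$ is controlled by the increments $d_k=s_k^2-s_{k-1}^2$.

**Lemma 4** *There are $C$ and $\vartheta\in(0,1)$, independent of $u_0$, such that*

$$\|\eta_k\|^2\le C\Big(\vartheta^k+\sum_{j=k_0}^k\vartheta^{k-j}d_j^2\Big)\qquad(k\ge k_0).$$

*Proof* Put

$$N_k=e_k-\Phi(s_k^2)+\tfrac12\|\Delta p_k\|_Q^2\ge0,\qquad R_k'=\tfrac12\|\eta_k\|^2+\tfrac12\|\Delta z_k\|_D^2.$$

By (9), the $v$-components in (8), moved to the left side, add up to $-\frac12m_{k+1}d_{k+1}$. Moreover,

$$\Phi(s_{k+1}^2)-\Phi(s_k^2)=\tfrac12\mu(s_{k+1}^2)d_{k+1}+O(d_{k+1}^2).$$

Using (14) and Young's inequality, we obtain

$$N_{k+1}+\tfrac12R'_{k+1}\le N_k+Cd_{k+1}^2.\tag{18}$$

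By (13) and (14), $N_{k+1}\le C(R'_k+R'_{k+1})$. Two steps of (18) therefore give

$$(1+\kappa)N_{k+1}\le N_{k-1}+C(d_k^2+d_{k+1}^2).$$

So $N_k$ obeys the stated bound. By (18), so does $\|\eta_k\|^2$. $\square$

Theorem 2 gives $s_k=O(k^{-1})$ and $\Delta s_k=O(k^{-2})$. Hence $\eta_k=O(k^{-3})$ by Lemma 4, and (14) becomes

$$m_k=cs_k^2+O(k^{-3}),\qquad e_k=\tfrac c4s_k^4+O(k^{-6}).\tag{19}$$

Consider the bounded sequence $\zeta_k=(y_k,q_k)=\sqrt c\,(ks_k,\ k^2\Delta s_k)$. By (9),

$$y_{k+1}=\Big(1+\frac1k\Big)y_k+\frac{q_{k+1}}{k+1},\qquad q_{k+1}=\Big(1+\frac1k\Big)^2\beta_kq_k-(k+1)m_{k+1}y_{k+1}.$$

With (19), this gives

$$\zeta_{k+1}=\zeta_k+\frac1kF(\zeta_k)+O\big(k^{-2}\|\zeta_k\|\big),\qquad F(y,q)=(y+q,\ -q-y^3).\tag{20}$$

The equation $\zeta'=F(\zeta)$ is equivalent to $y''=y-y^3$. It conserves

$$h(y,q)=\tfrac12(y+q)^2-\tfrac12y^2+\tfrac14y^4\ge-\tfrac14 .$$

By (20), $h(\zeta_k)$ converges to a limit $E=E(u_0)$, and

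$$|h(\zeta_k)-E|\le C\sum_{j\ge k}j^{-2}\|\zeta_j\|^2\le\frac Ck.\tag{21}$$

The constants in (19)–(21) do not depend on $u_0$.

**Theorem 3** *Let the instance be ill and assume (4). If $\Pi x_0=0$, then $e_k$ is geometric. Otherwise exactly one of the following holds.*

(a) *There is a nonzero periodic, possibly constant, solution of $y''=y-y^3$ such that*

$$k^4e_k=2\rho^2\,(z^{*T}D^+z^*)\,y(\log k)^4+o(1).$$

(b) *The sequence $k^8e_k$ has a finite positive limit.*

*Alternative* (a) *holds exactly when $E\ne0$.*

*Proof* If $s_0=0$, then $s_k=0$ for all $k$, and the claim follows from Lemma 4 and (14). Let $s_0>0$. Then $s_1,s_2>0$. Since $\beta_k>0$ for $k\ge2$, (9) shows that no two consecutive $s_k$ vanish. So $\zeta_k\ne0$ for $k\ge1$.

*Case $E\ne0$.* The set $\{h=E\}$ consists of two equilibria if $E=-\frac14$, and of one or two closed orbits otherwise. The steps in (20) tend to zero, so $\zeta_k$ approaches one component.

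Near a closed orbit, choose smooth coordinates $(h,\varphi)$, with $\varphi$ an angle, in which the flow is $\varphi'=\Omega(h)$. By (20) and (21),

$$\varphi_{k+1}-\varphi_k=\Omega(E)\log(1+1/k)+O(k^{-2}).$$

So $\varphi_k-\Omega(E)\log k$ converges. For either type of component, $y_k=y(\log k)+o(1)$ for a periodic solution of energy $E$. Now (19) gives $k^4e_k=\frac\omega2y_k^4+o(1)$. Undoing the normalization $2\rho=1$ gives (a).

*Case $E=0$.* Put $\phi=y+q/2$ and $\chi=-q/2$, so that $h=-2\phi\chi+y^4/4$. Let $\ell_k=\max\{|\phi_k|,|\chi_k|\}$ and $\varepsilon_k=k^{-2}+\ell_k^2/k$. Then (20) gives

$$\phi_{k+1}=(1+1/k)\phi_k+O(\varepsilon_k\ell_k),\qquad\chi_{k+1}=(1-1/k)\chi_k+O(\varepsilon_k\ell_k).\tag{22}$$

Fix a small $\delta>0$ and consider an interval of large indices on which $\ell_k\le\delta$. By (22), the inequality $|\phi_k|\ge|\chi_k|$ persists once it holds. So the interval splits into two phases, either of which may be empty. Within the first phase, $|\phi_k|<|\chi_k|$ and

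$$\ell_{k+1}/\ell_k=1-1/k+O(\varepsilon_k)\le1-1/(2k).$$

Within the second,

$$\ell_{k+1}/\ell_k=1+1/k+O(\varepsilon_k)\ge1+1/(2k).$$

In each phase $\ell_k^2/k\le C|\ell_{k+1}^2-\ell_k^2|$, so $\sum\varepsilon_k\le C$. Thus $k\ell_k$ varies by a bounded factor during the first phase, and $\ell_k/k$ does so during the second.

By (20), the limit set of $(\zeta_k)$ is invariant under the flow. It lies in $\{h=0\}$, where every orbit tends to the origin. Hence $\liminf\ell_k=0$.

Suppose that $\ell_k>\delta$ infinitely often. Then there are intervals $[k_1,k_2]$ as above with $k_1\to\infty$ and $\ell_{k_1},\ell_{k_2}\ge\delta/2$, on which the minimum of $\ell_k$ tends to zero. Both phases are nonempty. Let the second begin at $k_*$. Then $\ell_{k_*}\to0$ and $|\phi_{k_*}/\chi_{k_*}|\to1$, so

$$|h(\zeta_{k_*})|\ge\ell_{k_*}^2\ge\kappa\,\frac{k_1}{k_*}\cdot\frac{k_*}{k_2}=\kappa\,\frac{k_1}{k_2}.$$

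On the other hand, (21) gives

$$|h(\zeta_{k_*})|\le C\sum_{j=k_*}^{k_2}j^{-2}(j/k_2)^2+\frac C{k_2}\le\frac C{k_2}.$$

This contradicts $k_1\to\infty$.

Therefore $\ell_k\le\delta$ for all large $k$. The second phase never begins, since it would make $\ell_k$ unbounded. By (22), $k\chi_k$ has a nonzero limit, and $\phi_{k+1}/(k+1)-\phi_k/k=O(k^{-4})$. Thus $\phi_k=O(k^{-2})$.

It follows that $k^2s_k$ has a nonzero limit and $\Delta s_k=O(k^{-3})$. Lemma 4 gives $\eta_k=O(k^{-5})$. By (14), $e_k=\Phi(s_k^2)+O(k^{-10})$, which proves (b). $\square$

The next result shows that the exponent 4 is attained on every ill instance.

**Theorem 4** *Let the instance be ill and assume (4). There is $\delta_0>0$ such that every $u_0\in X$ with*

$$\|u_0-u^*\|^2<\delta_0\|\Pi x_0\|\tag{23}$$

*has $-\frac14<E<0$. For these starting points,*

$$0<\liminf_{k\to\infty}k^4e_k<\limsup_{k\to\infty}k^4e_k<\infty .$$

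The set (23) is relatively open in $X$. It contains $(sv+z(\mu(s^2)),\tau)$ for every unit $v\in\ker D$ and all small $s>0$.

*Proof* A solution with energy in $(-\frac14,0)$ is nonconstant and has no zeros. So the second claim follows from the first and Theorem 3.

Take any sequence of starting points with $s_0>0$ and $\|u_0-u^*\|^2/s_0\to0$. Since $s_0\le\|u_0-u^*\|$, we have $u_0\to u^*$. Put $\epsilon=s_0\sqrt{c/8}$. It suffices to prove

$$E\to0,\qquad\limsup E/\epsilon\le-3\pi/8.\tag{24}$$

*Step 1: the first iterations.* The projected gradient map is nonexpansive and fixes $u^*$. Hence $\|u_k-u^*\|\le3^k\|u_0-u^*\|$. So $\zeta_k\to0$ and $m_k\to0$ for each fixed $k$, and (21) gives $E\to0$. Also,

$$\mathcal P_{k_0}+C(R_{k_0-1}+R_{k_0})=O(\|u_0-u^*\|^2)=o(\epsilon).$$

For fixed $u_0$, (17) gives $\sum j^4R_j<\infty$, so $k^2\Delta p_k\to0$. With (19), this shows that $c\mathcal P_k-h(\zeta_k)\to0$. Under (4) all $\delta_j$ in (17) vanish. Letting $k\to\infty$ there yields

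$$\frac Ec\le o(\epsilon)+6\sum_{j>k_0}j(j+1)\Phi(s_j^2)-\frac9{10}\sum_{j>k_0}j^4R_j.\tag{25}$$

*Step 2: the scaling limit.* Summing (9) once, for $k\ge2$, and then again gives

$$\Delta s_k=-\frac1{B_k}\sum_{j=1}^kB_jm_js_j,\qquad s_k=s_0-\sum_{j=1}^k\frac{j+1}2\Big(1-\frac{j(j-1)}{k(k+1)}\Big)m_js_j.\tag{26}$$

By (19), Step 1 and dominated convergence, $\sum_jj\,|m_j-cs_j^2|\to0$.

The function $U(r)=\sqrt8/(1+r^2)$ solves $U''+3U'/r+U^3=0$. Therefore

$$U(r)=\sqrt8-\int_0^r\frac\sigma2\Big(1-\frac{\sigma^2}{r^2}\Big)U(\sigma)^3\,d\sigma .$$

Put $U_k=\sqrt c\,s_k/\epsilon$ and fix $T>1$. For $k\le T/\epsilon$, the second formula in (26) is a discretization of this integral equation, with error $o(1)$ as long as the $U_j$ stay bounded. If $|U_j|\le3$ for $j<k$, then $|U_k|\le9$ by (9). Since $U\le\sqrt8<3$, Gronwall's inequality and induction give $U_k=U(\epsilon k)+o(1)$, uniformly for $k\le T/\epsilon$.

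By (19) and the first formula in (26), uniformly for $1/T\le\epsilon k\le T$,

$$\frac{\sqrt c\,\Delta s_k}{\epsilon^2}=U'(\epsilon k)+o(1),\qquad\frac{m_k}{\epsilon^2}=U(\epsilon k)^2+o(1),\qquad\frac{\sqrt{ce_k}}{\epsilon^2}=\tfrac12U(\epsilon k)^2+o(1).$$

*Step 3: the sign of $E$.* By Theorem 2, the terms with $j>T/\epsilon$ contribute at most $C\epsilon/T$ to the first sum in (25). Hence

$$\frac{6c}\epsilon\sum_{j>k_0}j(j+1)\Phi(s_j^2)\to\frac32\int_0^\infty r^2U^4\,dr=3\pi .$$

For the second sum, the definition of $R_j$ and (13) give

$$R_j\ge\tfrac12m_j^2s_j^2+\tfrac12m_j(\Delta s_j)^2+\big(\sqrt{e_j}-\sqrt{e_{j-1}}\big)^2 .$$

Restrict the sum to $1/T\le\epsilon j\le T$. The first two terms give Riemann sums. For the third, interpolate $\sqrt{ce_j}/\epsilon^2$ linearly, and use the lower semicontinuity of the weighted Dirichlet integral under uniform convergence. Letting $T\to\infty$, we obtain

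$$\liminf\frac c\epsilon\sum_{j>k_0}j^4R_j\ge\int_0^\infty r^4\Big(\frac12U^6+\frac32U^2U'^2\Big)dr=\frac{3\pi}2+\frac{9\pi}4=\frac{15\pi}4 .$$

The integrals are beta integrals. As $3\pi-\frac9{10}\cdot\frac{15\pi}4=-\frac{3\pi}8$, this proves (24). $\square$

Finally, the rate $1/k^8$ also occurs.

**Proposition 1** *Let $A=\operatorname{diag}(1,2)$, $b=(0,-\sqrt\alpha)^T$ and $\rho=2$, and assume (4). For all sufficiently small $\alpha>0$, alternative* (b) *of Theorem 3 holds for some $u_0\in X$.*

*Proof* The instance is ill for $\alpha>0$ and regular for $\alpha=0$. Take $v=(1,0)^T$.

First let $\alpha=0$ and $u_0=(v,1)$. By Theorem 1 and (2), $s_k\to0$ geometrically. By (9), $Z_k=s_k+\frac{k-1}2\Delta s_k$ satisfies

$$Z_{k+1}=Z_k-\tfrac{k+2}2m_{k+1}s_{k+1}.$$

If all $s_k$ were nonnegative, $Z_k$ would decrease to zero. Then $Z_k\ge0$, so $k(k+1)s_k$ would be nondecreasing and positive. This contradicts geometric decay. Hence some $s_k$ is negative. By continuity, this remains true for small $\alpha>0$.

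Fix such an $\alpha$, and let $X_+$ be the convex set of starting points with $s_0>0$. By (21), $E$ is continuous on $X_+$. Suppose that it has no zero there. Then $E<0$ on $X_+$ by Theorem 4. Let $G$ be the set of $u_0\in X_+$ for which all $s_k$ are positive.

If $h(\zeta_k)<0$, then $|q_k|<2|y_k|$. By (20), $y_{k+1}$ then has the sign of $y_k$, once $k$ exceeds a fixed constant. Together with (21), this shows that $G$ is open in $X_+$.

The set $G$ is also nonempty. In the proof of Theorem 4, fix a large $T$ and let $\epsilon$ be small. Then $s_k>0$ for $k\le T/\epsilon$. From that range onwards, $h(\zeta_k)\le E+C\epsilon/T<0$ by (24).

Finally, $G$ is closed in $X_+$. At a limit point all $s_k$ are nonnegative, and by (9) a first zero would be followed by a negative term. Thus $G=X_+$, contradicting the sign change found above. So $E$ vanishes somewhere on $X_+$. $\square$

## 5 Conclusions

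On every fixed instance of (C), Nesterov's method with the standard parameters has error $O(1/k^4)$ without restarts. For the momentum (4) this exponent is sharp, and Theorem 3 lists all possible behaviours in the ill case. The constants depend on the instance and $\lambda_1$ is taken to be exact, so the worst-case complexity in [18] is unchanged.

Two questions remain open. We do not know the exact rate in the hard case with $\lambda_1=0$ and $\alpha<1$, where we have proved only $O(1/k^6)$. We also do not know whether the starting points with rate $1/k^8$ always form a null set.

## References

1. Apidopoulos, V., Aujol, J.-F., Dossal, C., Rondepierre, A.: Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions. Math. Program. **187** (2021)
2. Aujol, J.-F., Dossal, C., Labarrière, H., Rondepierre, A.: Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. Preprint (2024)
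3. Aujol, J.-F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. SIAM J. Optim. **29** (2019)
4. Aujol, J.-F., Dossal, C., Rondepierre, A.: FISTA is an automatic geometrically optimized algorithm for strongly convex functions. Math. Program. **204** (2024)
5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2** (2009)
6. Carmon, Y., Duchi, J.C.: Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. Adv. Neural Inf. Process. Syst. **31** (2018)
7. Flippo, O.E., Jansen, B.: Duality and sensitivity in nonconvex quadratic optimization over an ellipsoid. Eur. J. Oper. Res. **94** (1996)
8. Fowler, R.H.: Further studies of Emden's and similar differential equations. Q. J. Math. **2** (1931)
9. Hazan, E., Koren, T.: A linear-time algorithm for trust region problems. Math. Program. **158** (2016)
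10. Ho-Nguyen, N., Kılınç-Karzan, F.: A second-order cone based approach for solving the trust-region subproblem and its variants. SIAM J. Optim. **27** (2017)
11. Jiang, R., Li, X.: Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. Math. Oper. Res. **47** (2022)
12. Li, B., Shi, B., Yuan, Y.: Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. SIAM J. Optim. **34** (2024)
13. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27** (1983)
14. Pohozaev, S.I.: Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. Soviet Math. Dokl. **6** (1965)
15. Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. **30** (2020)
16. Stern, R., Wolkowicz, H.: Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations. SIAM J. Optim. **5** (1995)
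17. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17** (2016)
18. Wang, J., Xia, Y.: A linear-time algorithm for the trust region subproblem based on hidden convexity. Optim. Lett. **11** (2017)
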